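\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\rc}{\operatorname{rc}}
\newcommand{\Rot}{\operatorname{Rot}}
\newcommand{\ox}{\otimes}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sT}{\mathsf{T}}

\begin{document}

\title{The Complexity of Weak Decoupling}
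\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether two quantum channels can be told apart, and whether a channel forgets its input, are questions about a family of norms indexed by the dimension $k$ of a reference system. When $k$ equals the input dimension $d$, the norm is given by a semidefinite program. We show that for smaller $k$ a semidefinite program approximates it within a factor $4\sqrt{d/k}$, and that the square root is the right order unless $\mathrm{P}=\mathrm{NP}$. Specifically, for powers of two $k<d$ and every fixed small $\epsilon>0$, it is NP-hard to decide whether two channels are perfectly distinguishable with a $k$-dimensional reference or have bias at most $\sqrt{k/d}+\epsilon$. For circuits with $n$ input qubits the problem is NEXP-complete, with $\epsilon=2^{-n^{1/3}}$. Withholding a single reference qubit therefore takes channel discrimination from PSPACE to NEXP. We then show that the two sides of the Hayden--Winter weak decoupling duality, forgetfulness and geometry preservation, are NP-hard to estimate to within a small additive constant, and NEXP-hard for circuits. It is equally hard to tell whether one use of a channel supports an exact quantum code or cannot even identify one qubit with error $1/8$.
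\end{abstract}

\section{Introduction}\label{sec:intro}

Two quantum channels $\cN_0,\cN_1$ from $A$ to $B$ are compared by applying them to one part of a bipartite state and measuring the result. If the other part, the reference, has dimension $k$, then the largest attainable bias is
\begin{equation}\label{eq:Delta}
\Delta_k(\cN_0,\cN_1)=\max_{\rho}\ \tfrac12\bigl\|(\id_k\ox\cN_0)\rho-(\id_k\ox\cN_1)\rho\bigr\|_1 .
\end{equation}
The bias is nondecreasing in $k$. From $k=d:=|A|$ onwards it equals half the diamond norm of $\cN_0-\cN_1$~\cite{Kitaev}.

Different values of $k$ correspond to different strengths of error correction. A channel can be approximately reversed precisely when its complementary channel is close to a constant one for $k=d$~\cite{KSW}. Hayden and Winter~\cite{HW} proved that closeness for $k=1$, called \emph{forgetfulness}, holds precisely when the channel approximately preserves distances between pure states, and they used this weak decoupling duality to construct quantum identification codes. Hayden and Penington~\cite{HP} showed that intermediate values of $k$ govern the correctability of all $k$-dimensional subspaces.

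The strongest of these conditions can be tested. The diamond norm is computed by a semidefinite program~\cite{Watrous}, and for channels given by circuits, estimating it is PSPACE-complete~\cite{RW,Rosgen,JJUW}. One would like a test for the weaker conditions too. The comparison of norms in~\cite{HW} shows that the diamond norm estimates them within a factor of order $d/k$, and matrix transposition shows that it does no better.

We show that efficient tests reach a factor of order $\sqrt{d/k}$ and stop there. On the positive side, adding one partial transpose constraint to the program for the diamond norm gives an approximation of $\Delta_k$ within $8\sqrt{d/k}$, for all $k\le d$. On the negative side, for powers of two $k<d$, deciding between
\begin{equation}\label{eq:promise}
\Delta_k(\cN_0,\cN_1)=1\qquad\text{and}\qquad \Delta_k(\cN_0,\cN_1)\le\sqrt{k/d}+\epsilon
\end{equation}
is NP-hard for every fixed $\epsilon\in(0,1/4)$. This determines the best efficient approximation ratio, up to a factor of 8, whenever $d/k$ is a fixed power of two. For circuits with $n$ input qubits, problem~(\ref{eq:promise}) is NEXP-complete with $\epsilon=2^{-n^{1/3}}$. Thus with $n$ reference qubits channel discrimination lies in PSPACE, while with $n-1$ it is NEXP-complete to tell bias $1$ from bias $0.71$. With no reference at all, it is NEXP-complete to tell bias $1$ from bias $2^{-\Omega(n^{1/3})}$.

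The hardness proof treats the reference as a budget. Distinguishing our channels amounts to preparing a state of rank $k$ that imitates a certain probability distribution on $d$ points. The distribution is obtained from a strategy for a two-prover game by hashing its answers to $\log(d/k)$ bits. A perfect strategy concentrates it on $k$ points. If the game has low value, then the only part of the distribution that can be imitated is nearly uniform, and the root fidelity of a rank $k$ state with the uniform distribution is at most $\sqrt{k/d}$.

A second construction treats forgetfulness and geometry preservation themselves. At every fixed error level, both are NP-hard to estimate within a small additive constant, and NEXP-hard for circuits. We also show that it is hard to recognize the channels that have a quantum identification code at all.

The closest earlier results concern $k=1$ and channels given by matrices. Kochanowski, Fawzi and Rouz\'e~\cite{KFR} proved that computing $\Delta_1$ is NP-hard. Delsol, Fawzi, Kochanowski and Ramachandran~\cite{DFKR} studied the forgetfulness parameter, under its other name of trace norm contraction coefficient. They proved that it is NP-hard to decide whether it equals one and, using~\cite{BRS}, to approximate it within some constant factor. We obtain every constant factor and, separately, a constant additive gap. Restricting a quantum prover is also known to increase the power of a proof system. Kobayashi and Matsumoto~\cite{KM} obtained NEXP from interactive proofs in which the prover has no private qubits. Proofs with nonnegative amplitudes likewise give NEXP~\cite{JW,BFM}, and in~\cite{BFM} the complexity changes with the promise gap, as it does here.

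\subsection{Structure of the paper}

Section~\ref{sec:sdp} introduces the semidefinite program and proves its approximation ratio. Section~\ref{sec:hard} proves the matching hardness theorem. Section~\ref{sec:forget} deals with forgetfulness and geometry preservation, and Section~\ref{sec:id} with quantum identification. The Appendix contains the matrix inequality and the classical reductions on which the proofs rely.

\subsection{Notation}

All quantum systems are finite dimensional and logarithms are binary. We write $\pi^A$ for the maximally mixed state on $A$, $\psi$ for $\proj\psi$, $\cN^c$ for a channel complementary to $\cN$, and $\cN^*$ for the adjoint of $\cN$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Identity factors are often omitted. For a linear map $\Gamma$ from operators on $A$ to operators on $B$, let
\[
\|\Gamma\|^{(k)}=\max_{\|X\|_1\le1}\|(\id_k\ox\Gamma)X\|_1,\qquad \|\Gamma\|_\diamond=\|\Gamma\|^{(d)} .
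\]
Then $\|\Gamma\|^{(k)}\le k\|\Gamma\|^{(1)}$~\cite[Appendix]{HW}. Splitting $X$ into Hermitian and anti-Hermitian parts gives
\begin{equation}\label{eq:herm}
2\Delta_k(\cN_0,\cN_1)\le\|\cN_0-\cN_1\|^{(k)}\le4\Delta_k(\cN_0,\cN_1).
\end{equation}

A channel is \emph{given by a matrix} if its Choi matrix is listed, with entries in $\mathbb{Q}(\mathrm{i},\sqrt2)$. It is \emph{given by a circuit} if it is built from NOT, Toffoli, phase and controlled Hadamard gates, ancillas in the state $\ket0$, and partial traces. Hardness always refers to promise problems and polynomial-time many-one reductions.

The root fidelity of positive semidefinite operators is $f(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1$. We use the following standard properties; see the Appendix of~\cite{HW} for (F1), and~\cite{FvdG} for (F5).
\begin{itemize}
\item[(F1)] For vectors in $G\ox O$, $f(\tr_O\varphi,\tr_O\psi)=\|\tr_G\ketbra\varphi\psi\|_1$.
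\item[(F2)] $f$ does not decrease under channels, or when an argument increases in the semidefinite order.
\item[(F3)] $f(\alpha+\alpha',\beta)\le f(\alpha,\beta)+f(\alpha',\beta)$.
\item[(F4)] If $\beta$ is a state with support projector $\Pi$, then $f(\alpha,\beta)^2\le\tr\Pi\alpha$.
\item[(F5)] For states, $1-f(\alpha,\beta)\le\frac12\|\alpha-\beta\|_1\le\sqrt{1-f(\alpha,\beta)^2}$.
\end{itemize}

\section{Approximating the weak norms}\label{sec:sdp}

Write $J=\sum_{a,b}\ketbra ab\ox\Gamma(\ketbra ab)$ for the Choi matrix of $\Gamma$. The maximum defining $\|\Gamma\|^{(k)}$ is attained on an operator of rank one, so
\begin{equation}\label{eq:choi}
\|\Gamma\|^{(k)}=\max_{\|X\|_2=\|Y\|_2=1}\|XJY\|_1 ,
\end{equation}
where $X:A\to\CC^k$ and $Y:\CC^k\to A$. Let $\sT$ denote transposition on $A$. Define $U_k(\Gamma)$ to be the maximum of $\operatorname{Re}\tr W^\dagger J$ over operators $W$ on $A\ox B$ and states $\rho,\sigma$ on $A$ such that
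\begin{equation}\label{eq:sdp}
\begin{pmatrix}\rho\ox\one&W\\ W^\dagger&\sigma\ox\one\end{pmatrix}\ge0,
\qquad
\begin{pmatrix}k\sigma^\sT\ox\one&W^\sT\\ (W^\sT)^\dagger&k\rho^\sT\ox\one\end{pmatrix}\ge0 .
\end{equation}
With only the first constraint, this is the program of Watrous~\cite{Watrous} for the diamond norm.

\begin{theorem}[Square root approximation]\label{thm:sdp}
For every $\Gamma$ and every integer $1\le k\le d$,
\[
\|\Gamma\|^{(k)}\le U_k(\Gamma)\le4\sqrt{d/k}\;\|\Gamma\|^{(k)} .
\]
\end{theorem}

The proof rounds a feasible point by independent random matrices on the two sides, in the spirit of~\cite{NRV}. The analysis uses a Khintchine inequality of Haagerup and Pisier~\cite{HaagerupPisier}, which is proved in the Appendix as Lemma~\ref{lem:khintchine}.

\begin{proof}
For $P,Q\ge0$, the block matrix with diagonal blocks $P,Q$ and upper right block $W$ is positive semidefinite if and only if $W=\sqrt P Z\sqrt Q$ for a contraction $Z$. This $Z$ is unique if it is required to be supported on $P$ on the left and on $Q$ on the right. Since $(\sqrt\rho Z\sqrt\sigma)^\sT=\sqrt{\sigma^\sT}Z^\sT\sqrt{\rho^\sT}$, the feasible points of~(\ref{eq:sdp}) are exactly those with
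\begin{equation}\label{eq:feasible}
W=\sqrt\rho\,Z\sqrt\sigma,\qquad\|Z\|\le1,\qquad\|Z^\sT\|\le k .
\end{equation}
The objective is then $\operatorname{Re}\tr Z^\dagger K$, where $K=\sqrt\rho J\sqrt\sigma$.

For the first inequality, take optimal $X,Y$ in Eq.~(\ref{eq:choi}) and put $\rho=X^\dagger X$, $\sigma=YY^\dagger$. Then $\|XJY\|_1=\|K\|_1=\tr Z^\dagger K$ for a contraction $Z$ supported on $\rho$ on the left and on $\sigma$ on the right. In suitable bases $Z$ is a $k\times k$ array of contractions on $B$. Hence $\|Z^\sT\|\le k$, and the point is feasible.

For the second inequality, take any point~(\ref{eq:feasible}), and write $Z=\sum_{a,b}\ketbra ab\ox Z_{ab}$, and likewise for $K$. For index pairs $\alpha=(i,a)$ and $\beta=(b,j)$ with $1\le i,j\le k$, put $z_{\alpha\beta}=\ketbra ij\ox Z_{ab}$. Up to the order of tensor factors, $\sum\ketbra\alpha\beta\ox z_{\alpha\beta}$ equals $(\sum_{i,j}\ketbra{ii}{jj})\ox Z$, while $\sum\ketbra\beta\alpha\ox z_{\alpha\beta}$ equals the swap operator tensored with $Z^\sT$. Both have norm at most $k$. Moreover,
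\[
\Bigl\|\sum z_{\alpha\beta}^\dagger z_{\alpha\beta}\Bigr\|=k\|\tr_AZ^\dagger Z\|\le kd,\qquad
\Bigl\|\sum z_{\alpha\beta}z_{\alpha\beta}^\dagger\Bigr\|=k\|\tr_AZZ^\dagger\|\le kd .
\]
Let $G=(g_{ia})$ and $G'=(g'_{bj})$ have independent entries, uniform in $\{\pm1,\pm\mathrm{i}\}$. Lemma~\ref{lem:khintchine} supplies a matrix-valued function $F(G,G')$ with $\|F\|\le4\sqrt{kd}$ everywhere and $\EE\,\bar g_\alpha\bar g'_\beta F=z_{\alpha\beta}$. Since $GKG'=\sum g_\alpha g'_\beta\ketbra ij\ox K_{ab}$, it follows that
\[
k^2|\tr Z^\dagger K|=\bigl|\EE\tr F^\dagger GKG'\bigr|\le4\sqrt{kd}\;\EE\bigl\|G\sqrt\rho\,J\sqrt\sigma\,G'\bigr\|_1 .
\]
Finally, $\EE\|G\sqrt\rho\|_2^2=\EE\|\sqrt\sigma G'\|_2^2=k$. By Eq.~(\ref{eq:choi}), the last expectation is at most $k\|\Gamma\|^{(k)}$.
\end{proof}

The feasible set of~(\ref{eq:sdp}) is bounded and contains a ball of inverse polynomial radius around $W=0$, $\rho=\sigma=\pi^A$, so the program can be solved to any desired precision in polynomial time. By Eq.~(\ref{eq:herm}), $\frac12U_k(\cN_0-\cN_1)$ approximates $\Delta_k$ within $8\sqrt{d/k}$. In particular, deciding between
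\begin{equation}\label{eq:easy}
\Delta_k=1\qquad\text{and}\qquad\Delta_k\le\tfrac19\sqrt{k/d}
\end{equation}
is in P for channels given by matrices, and in EXP for circuits.

The dual form of the theorem says that transposition accounts for every separation between the norms that is much larger than $\sqrt{d/k}$.

\begin{corollary}\label{cor:decomp}
For $1\le k\le d$, every $\Gamma$ can be written as $\Gamma_1+\Gamma_2\circ\sT$ with
$\|\Gamma_1\|_\diamond+k\|\Gamma_2\|_\diamond\le8\sqrt{d/k}\,\|\Gamma\|^{(k)}$.
\end{corollary}
\begin{proof}
The operators $W$ obeying the first constraint of~(\ref{eq:sdp}) for some $\rho,\sigma$ form the dual unit ball $\mathcal B$ of the diamond norm. The minimum of $\|\Gamma_1\|_\diamond+k\|\Gamma_2\|_\diamond$ over decompositions is therefore a norm with dual unit ball $\mathcal B\cap k\mathcal B^\sT$. An element $W$ of this ball satisfies each constraint of~(\ref{eq:sdp}) with its own pair of states. Averaging the two pairs makes $W/2$ feasible, so the norm is at most $2U_k(\Gamma)$.
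\end{proof}

\section{Hardness at the square root}\label{sec:hard}

Replacing the constant $1/9$ in~(\ref{eq:easy}) by slightly more than $1$ changes the complexity of the problem.

\begin{theorem}[Square root hardness]\label{thm:hard}
Let $r$ be any integer function, computable in time polynomial in $n$, with $0\le r(n)\le n-1$. For channels with $n$ input qubits put $d=2^n$ and $k=2^{r(n)}$. Deciding between $\Delta_k=1$ and $\Delta_k\le\sqrt{k/d}+\epsilon$ is
\begin{enumerate}
\item NP-complete for channels given by matrices, for every fixed $\epsilon\in(0,1/4)$;
\item NEXP-complete for channels given by circuits, with $\epsilon=2^{-n^{1/3}}$ and $n\ge8$.
\end{enumerate}
\end{theorem}

By~(\ref{eq:easy}), the threshold in the first part is optimal up to a constant factor when $n-r(n)$ is constant, unless $\mathrm P=\mathrm{NP}$. In the second part it is optimal up to a constant factor when $n-r(n)\le n^{1/3}$, unless $\mathrm{EXP}=\mathrm{NEXP}$.

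We begin by turning discrimination into a question about fidelity. The device is the one used by Rosgen and Watrous~\cite{RW}, with attention paid to ranks.

\begin{lemma}\label{lem:flag}
Let $A=A_0\oplus A_1$, let $K_i:A_i\to G\ox O$ be isometries, and put $\cQ_i(\rho)=\tr_OK_i\rho K_i^\dagger$. Let $\cN_0$ apply the isometry that equals $\ket i\ox K_i$ on $A_i$, and then discard $G$. Let $\cN_1$ be $\cN_0$ followed by a Pauli $Z$ on the flag qubit $\ket i$. Then $\Delta_k(\cN_0,\cN_1)$ is the maximum of $f(\cQ_0(\rho_0),\cQ_1(\rho_1))$ over states $\rho_i$ on $A_i$ of rank at most $k$.
\end{lemma}
\begin{proof}
By convexity it suffices to consider pure inputs $\ket\Psi=c_0\ket{\Psi_0}+c_1\ket{\Psi_1}$, with $c_i\ge0$ and unit vectors $\ket{\Psi_i}\in\CC^k\ox A_i$. The difference of the two outputs is
\[
2c_0c_1\bigl(\ketbra01\ox C+\ketbra10\ox C^\dagger\bigr),\qquad C=\tr_GK_0\ketbra{\Psi_0}{\Psi_1}K_1^\dagger .
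\]
Half its trace norm is $2c_0c_1\|C\|_1$, whose maximum over $c_0,c_1$ is $\|C\|_1$. By (F1) this equals $f(\cQ_0(\rho_0),\cQ_1(\rho_1))$, where $\rho_i$ is the reduced state of $\Psi_i$ on $A_i$.
\end{proof}

The reduction starts from two-prover games with an expansion property.

\begin{definition}\label{def:game}
A \emph{game of length $s$} consists of question sets $U,V$, index sets $I,J$ and answer sets $\Sigma_U,\Sigma_V$, each the set of all bit strings of some length at most $s$, together with a bijection $U\times I\to V\times J$ and maps $p_{u,i}:\Sigma_U\to\Sigma_V$. We write $(u,i)\leftrightarrow(v,j)$ for the bijection. The \emph{value} is the maximum, over answers $(a_u)$ and $(b_v)$, of the fraction of pairs $(u,i)\leftrightarrow(v,j)$ with $p_{u,i}(a_u)=b_v$.

For a real function $x$ on $U$, let $(Mx)(v)$ be the average of $x(u)$ over $j$, where $(u,i)\leftrightarrow(v,j)$. The game is \emph{$\beta$-expanding} if $\EE(Mx-\EE x)^2\le\beta^2\,\EE x^2$ for all $x$, the expectations being uniform.
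\end{definition}

\begin{lemma}\label{lem:games}
Consider the problem of deciding whether a $2^{-m}$-expanding game has value $1$ or value at most $2^{-m}$.
\begin{enumerate}
\item For fixed $m$, every language in NP reduces to it, with inputs of size $N$ mapped to tables for games of length $O(\log N)$.
\item For every language in NEXP there is a polynomial $\ell$ with the following property. From an input of size $N$ and any $m\ge\ell(N)$, one can compute in time $\mathrm{poly}(N,m)$ an equivalent instance of length $O(\ell(N)m^2)$, given by Boolean circuits for the bijection and for $p_{u,i}$.
\end{enumerate}
\end{lemma}

The proof combines standard constructions and is in the Appendix. The next lemma is the main step.

\begin{lemma}\label{lem:main}
Let $\beta=2^{-m}$ with $m\ge1$, and consider a $\beta$-expanding game of length $s$. For $n\ge2s+3m$ and $0\le r<n$, put $d=2^n$ and $k=2^r$. There are channels $\cN_0,\cN_1$ with $n$ input qubits and $O(n)$ output qubits such that
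\begin{enumerate}
\item if the game has value $1$, then $\Delta_k(\cN_0,\cN_1)=1$;
\item if the game has value at most $\beta$, then $\Delta_k(\cN_0,\cN_1)\le\sqrt{k/d}+6\beta^{1/8}$.
\end{enumerate}
Circuits for the channels can be computed from circuits for the game in time polynomial in their size and $n$. Matrices for them can be computed from tables in time $2^{O(n)}$.
\end{lemma}

\begin{proof}
\emph{Construction.} Put $q=\min\{n-r,m\}$ and $t=2^q$. Divide an $n$-bit string into fields $(z,h,v,c)$, where $z$ has $m$ bits, $v\in V$, and $c$ has $q$ bits. The field $h$ has at least $s+q$ bits. Ignoring any surplus, it specifies a binary Toeplitz matrix, and so a map $h:\Sigma_V\to\{0,1\}^q$. For uniform $h$,
\begin{equation}\label{eq:hash}
\Pr\{h(b)=h(b')\}=1/t\qquad\text{whenever }b\ne b' .
\end{equation}
Call $w=(z,h,v)$ an \emph{address}. The set $\Omega$ of addresses has size $2^{n-q}\ge k$. Write $\bar w$ for $w$ with its last $r$ bits set to zero. Write $w^*$ for $w$ with $z$ changed to $1$ if it was $0$.

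Let $A_0$ be spanned by the strings with $z=0$, and $A_1$ by the others. There are $n-m\ge2s$ free bits in $A_0$. After lengthening the answers in $\Sigma_U$ by ignored bits, we can therefore read its basis vectors as $\ket{u,a}$ with $u\in U$ and $a\in\Sigma_U$. Define isometries by the normalized sums
\begin{align}
K_0\ket{u,a}&\propto\sum_{i,z,h}\ket{w^*,\,h(p_{u,i}(a)),\,j}^G\,\ket{w,j,(u,a,i)}^O,\label{eq:K0}\\
K_1\ket{w,c}&\propto\sum_j\ket{w,c,j}^G\,\ket{\bar w,j,0}^O ,\label{eq:K1}
\end{align}
where in the first line $(u,i)\leftrightarrow(v,j)$ and $w=(z,h,v)$. These need only uniform superpositions and classical computation, so our gates implement them exactly. Take $\cN_0,\cN_1$ from Lemma~\ref{lem:flag}.

In words, $\cQ_0$ measures $(u,a)$, draws $i,z,h$ uniformly, and outputs the classical string $(w^*,h(p_{u,i}(a)),j)$. The channel $\cQ_1$ dephases its input according to the value of $\bar w$ and appends a uniform $j$. Since $\bar w$ takes $|\Omega|/k$ values, every $\rho_1$ of rank at most $k$ satisfies
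\begin{equation}\label{eq:rank}
\cQ_1(\rho_1)=\sigma\ox\pi^J\qquad\text{with}\qquad\operatorname{rank}\sigma\le|\Omega| .
\end{equation}

\emph{Value one.} Let $(a_u),(b_v)$ be perfect answers, and put $c_w=h(b_v)$. Let $\rho_0$ be the uniform superposition of the vectors $\ket{u,a_u}$. If $\nu$ is the distribution of $w^*$ for uniform $w$, then
\[
\cQ_0(\rho_0)=\sum_w\nu(w)\proj{w,c_w}\ox\pi^J .
\]
For an $r$-bit string $y$, let $\ket{\chi_y}$ be the sum of $\sqrt{\nu(w)}\ket{w,c_w}$ over the addresses ending in $y$. The state $\rho_1=\sum_y\proj{\chi_y}$ is supported on $A_1$ and has rank at most $k$. Distinct addresses with the same ending have distinct $\bar w$, so $\cQ_1(\rho_1)=\cQ_0(\rho_0)$. Hence $\Delta_k=1$.

\emph{Small value.} Fix $\rho_0,\rho_1$ of rank at most $k$, and let $\sigma$ be as in Eq.~(\ref{eq:rank}). Let $P$ be the distribution that $\cQ_0(\rho_0)$ would be if $w^*$ were replaced by $w$. Then $\cQ_0(\rho_0)\le P+P'$, where $P'$ has trace $\Pr\{z=0\}=\beta$.

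Let $x(u)/|U|$ be the probability of measuring $u$ in $\rho_0$, so that $\EE x=1$. Put $\theta=\beta^{-1/4}$, and split $x=x_++x_-$ according to whether $x(u)>\theta$ or $x(u)\le\theta$. Split $P=P_++P_-$ accordingly. By (F2)--(F4),
\begin{equation}\label{eq:split}
f(\cQ_0(\rho_0),\cQ_1(\rho_1))\le\sqrt\beta+f(P_+,\sigma\ox\pi^J)+f(P_-,\sigma\ox\pi^J).
\end{equation}

Expansion controls the term with $P_+$. Measure $(v,j)$ in both arguments, and let $y(v)/|V|$ be the probability of $v$ in $\sigma$. The outcome $(v,j)\leftrightarrow(u,i)$ has weight $x_+(u)/(|V||J|)$ in the first argument and $y(v)/(|V||J|)$ in the second. By (F2) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:heavy}
f(P_+,\sigma\ox\pi^J)\le\EE\bigl[\sqrt y\,M\sqrt{x_+}\,\bigr]\le\EE\sqrt{x_+}+\beta\le\theta^{-1/2}+\beta ,
\end{equation}
where the last step uses $\sqrt{x_+}\le x_+/\sqrt\theta$.

For the term with $P_-$, discard $j$ and let $R$ be the marginal of $P_-$ on $(w,c)$. We show that $R$ is nearly flat. We have
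\[
R(w,c)=\frac1{|\Omega|}\sum_{b:\,h(b)=c}g_v(b),\qquad
g_v(b)=\EE_j\bigl[x_-(u)\Pr\{p_{u,i}(a)=b\mid u\}\bigr],
\]
where the conditional law of $a$ is that given by $\rho_0$, and is arbitrary if $x(u)=0$. Note that $\sum_bg_v(b)=(Mx_-)(v)$. Also $g_v\le\theta\hat g_v$, where $\hat g_v(b)=\EE_j\Pr\{p_{u,i}(a)=b\mid u\}$ is a probability distribution. Draw each answer $a_u$ from its conditional law, and let $b_v$ maximize $\hat g_v$. This strategy wins with probability $\EE_v\max_b\hat g_v(b)$, which must be at most $\beta$. Therefore
\[
\EE_v\sum_bg_v(b)^2\le\theta^2\,\EE_v\max_b\hat g_v(b)\le\theta^2\beta .
\]
Put $\mu=\EE x_-=\tr R\le1$. Since $\EE x_-^2\le\theta$, expansion gives $\EE(Mx_-)^2\le\mu^2+\beta^2\theta$. Using Eq.~(\ref{eq:hash}),
\[
|\Omega|\,\|R\|_2^2\le\frac1t\,\EE(Mx_-)^2+\EE_v\sum_bg_v(b)^2\le\frac{\mu^2}t+2\theta^2\beta .
\]
Equivalently, $\|R-\mu\pi\|_2^2\le2\theta^2\beta/|\Omega|$, where $\pi$ is the uniform distribution on the $t|\Omega|$ pairs $(w,c)$. The support projector $\Pi$ of $\sigma$ has rank at most $|\Omega|$, so
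\[
\tr\Pi R\le\frac\mu t+\|\Pi\|_2\,\|R-\mu\pi\|_2\le\frac1t+\sqrt{2\theta^2\beta}.
\]
By (F2) and (F4),
\begin{equation}\label{eq:light}
f(P_-,\sigma\ox\pi^J)\le t^{-1/2}+(2\theta^2\beta)^{1/4}.
\end{equation}
Now $t^{-1/2}\le\sqrt{k/d}+\sqrt\beta$. Substituting Eqs.~(\ref{eq:heavy}) and~(\ref{eq:light}) into Eq.~(\ref{eq:split}) bounds the fidelity by
\[
\sqrt{k/d}+2\sqrt\beta+\beta+(1+2^{1/4})\beta^{1/8}\le\sqrt{k/d}+6\beta^{1/8}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
In both parts, the two cases of the promise are separated by a constant. A nondeterministic machine can guess an approximation to the input state and estimate the trace norm in Eq.~(\ref{eq:Delta}). This takes polynomial time for matrices and exponential time for circuits.

For NP-hardness, fix $m$ with $6\cdot2^{-m/8}\le\epsilon$ and combine Lemmas~\ref{lem:games} and~\ref{lem:main}, taking $n=2s+3m=O(\log N)$. For NEXP-hardness, take $m=C\ell(N)$ for a large constant $C$. Then $n=2s+3m=O(m^3/C)$, so that $6\cdot2^{-m/8}\le2^{-n^{1/3}}$ once $C$ is large enough.
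\end{proof}

\section{Forgetfulness and geometry preservation}\label{sec:forget}

In decoupling, one of the two channels is constant. Following~\cite{HP}, up to normalization, let $\delta_k(\cN)$ be the bias $\Delta_k$ between $\cN$ and the channel that always outputs $\cN(\pi^A)$. The two quantities related by weak decoupling duality are
\begin{align*}
\eta(\cN)&=\max_{\varphi,\psi}\tfrac12\|\cN(\varphi-\psi)\|_1,\\
g(\cN)&=\max_{\varphi,\psi}\tfrac12\bigl(\|\varphi-\psi\|_1-\|\cN(\varphi-\psi)\|_1\bigr),
\end{align*}
with $\varphi,\psi$ pure. They measure the failure of forgetfulness and of geometry preservation, and~\cite{HW} shows that $\eta(\cN)$ is small if and only if $g(\cN^c)$ is. Clearly $\delta_1\le\eta\le2\delta_1$. A difference of pure states is a multiple, by at most one, of a difference of orthogonal pure states, so both maxima are attained on orthogonal pairs.

Theorem~\ref{thm:sdp} approximates $\delta_k$ within $8\sqrt{d/k}$, and this too is of the right order.

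\begin{corollary}\label{cor:mult}
For channels given by matrices, and for $d/k\ge2$ a fixed power of two, it is NP-hard to approximate $\delta_k$ within any fixed factor less than $\sqrt{d/k}$. It is NP-hard to approximate $\eta$ within any constant factor.
\end{corollary}
\begin{proof}
Let $\Gamma=\cN_0-\cN_1$ for the channels of Theorem~\ref{thm:hard}. It annihilates operators that are block diagonal for $A_0\oplus A_1$, so $\Gamma(\pi^A)=0$. Its outputs are traceless and its Choi matrix has norm at most $d$. Hence $\cN(X)=(\tr X)\pi^B+\Gamma(X)/(d|B|)$ is a channel, with $\delta_k(\cN)=\Delta_k(\cN_0,\cN_1)/(d|B|)$. For $\eta$, take $k=1$.
\end{proof}

The channels in this corollary are extremely close to constant in both cases. In coding applications the error level is prescribed, and the following statement is then the relevant one.

\begin{theorem}[Testing weak decoupling]\label{thm:forget}
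There is an absolute constant $c>0$ such that, for every fixed $a\in(0,1)$, deciding between
\[
\eta(\cN),\,g(\cN^c)\ge a\qquad\text{and}\qquad\eta(\cN),\,g(\cN^c)\le(1-c)a
\]
is NP-complete for channels given by matrices and NEXP-complete for channels given by circuits.
\end{theorem}

The channels of Section~\ref{sec:hard} cannot be used here, because they reveal the address. Two inputs concentrated on different questions are then easy to distinguish, whatever the value of the game. We deal with this by forcing every input to overlap a fixed vector $\ket0$. Call a state $\rho$ \emph{anchored} if $\bra0\rho\ket0\ge1/4$.

The reduction is from \emph{constraint graphs}. Such a graph has vertex set $V=\{0,1\}^\ell$, edge set $E=V\times\{1,\dots,D\}$, an involution $\Rot$ of $E$, and a nonempty relation $R_e\subseteq\Sigma^2$ for each edge. The endpoints $e_1,e_2$ of $e$ are the vertex components of $e$ and $\Rot(e)$. The graph is \emph{$\gamma$-far} if every labeling $V\to\Sigma$ violates at least a fraction $\gamma$ of the relations. Lemma~\ref{lem:graphs} in the Appendix gives constants $D,|\Sigma|,\gamma$ for which it is hard to tell satisfiable graphs from $\gamma$-far ones.

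\begin{lemma}\label{lem:anchor}
There is a constant $\kappa\in(0,1)$, and for each such graph a channel $\cK$ with input space $H=\CC\ket0\oplus\CC^{V\times\Sigma}$, with the following properties.
\begin{enumerate}
\item If the graph is satisfiable, there are orthogonal pure states $\psi_\pm$ with $\bra0\psi_\pm\ket0=1/2$ and $f(\cK(\psi_+),\cK(\psi_-))=0$.
\item If it is $\gamma$-far, then $f(\cK(\rho),\cK(\rho'))\ge\kappa$ for all anchored $\rho,\rho'$.
\end{enumerate}
\end{lemma}
\begin{proof}
We take $\cK$ complementary to the following measurement $\cM$. First apply the isometry
\[
\ket0\mapsto\frac1{\sqrt{|E|}}\sum_e\ket e\ket0,\qquad
\ket{v,a}\mapsto\frac1{\sqrt{2D}}\sum_{(e,i):\,e_i=v}\ket e\ket{i,a},
\]
and measure $e$. Then choose $T$ uniformly from a list of $L=1+2|\Sigma|^2$ Hermitian contractions, and measure $\frac12(\one\pm T)$ on the second register. The output consists of $e$, the position in the list, and the sign. The list contains
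\[
T_0=\tfrac12\proj0+\sum_a\proj{1,a},
\]
and, for each $(a,b)\notin R_e$, the two operators $\ketbra{1,a}{2,b}+\ketbra{2,b}{1,a}$ and $\mathrm{i}\ketbra{1,a}{2,b}-\mathrm{i}\ketbra{2,b}{1,a}$. It is filled up with zeros.

For $z\in\CC^{V\times\Sigma}$, let $\ket{\xi_z}=\ket0+|V|^{-1/2}\sum z_{v,a}\ket{v,a}$. After the isometry, its component at $e$ is
\[
\ket{\xi_{z,e}}=|E|^{-1/2}\Bigl(\ket0+2^{-1/2}\sum_{i,a}z_{e_i,a}\ket{i,a}\Bigr).
\]
The numbers $2|E|\bra{\xi_{z',e}}T\ket{\xi_{z,e}}$, for the nonzero $T$ in the list, are therefore
\begin{equation}\label{eq:tests}
1+\sum_a\bar z'_{e_1,a}z_{e_1,a},\qquad p+q,\qquad\mathrm{i}(p-q),
\end{equation}
where $p=\bar z'_{e_1,a}z_{e_2,b}$ and $q=\bar z'_{e_2,b}z_{e_1,a}$ for a forbidden pair $(a,b)$.

If $z$ is the indicator of a satisfying labeling and $z'=-z$, then all the numbers~(\ref{eq:tests}) vanish, as does $\langle\xi_{z',e}|\xi_{z,e}\rangle$. So $\cM(\ketbra{\xi_z}{\xi_{-z}})=0$. By (F1), the vectors $\ket{\psi_\pm}=\ket{\xi_{\pm z}}/\sqrt2$ prove the first claim.

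Now let the graph be $\gamma$-far and let $z,z'$ be arbitrary. By (F1),
\begin{equation}\label{eq:flower}
f(\cK(\xi_z),\cK(\xi_{z'}))=\|\cM(\ketbra{\xi_z}{\xi_{z'}})\|_1\ge\frac1L\sum_{e,T}|\bra{\xi_{z',e}}T\ket{\xi_{z,e}}| .
\end{equation}
Call $v$ good if $|1+\sum_a\bar z'_{v,a}z_{v,a}|<1/2$. If at least a fraction $\gamma/4$ of the vertices are not good, the terms with $T_0$ contribute at least $\gamma/16$ to the sum.

Otherwise, label each $v$ by an $a$ maximizing $|z_{v,a}z'_{v,a}|$. For good $v$, this maximum is at least $1/(2|\Sigma|)$. At least a fraction $\gamma/2$ of the edges are violated and have two good endpoints. For each of them, the forbidden pair of labels has $|pq|\ge1/(4|\Sigma|^2)$, whence $|p+q|+|p-q|\ge2\max\{|p|,|q|\}\ge1/|\Sigma|$. These edges contribute at least $\gamma/(4|\Sigma|)$. In either case, the right side of Eq.~(\ref{eq:flower}) is at least $\gamma/(16|\Sigma|L)$.

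Finally, any anchored state satisfies $\rho\ge\rho\proj0\rho/\bra0\rho\ket0\ge\frac14\proj{\xi_z}$ for some $z$. By (F2), the second claim holds with $\kappa=\gamma/(64|\Sigma|L)$.
\end{proof}

To enforce anchoring, we ask for a constant number $m\ge8$ of input registers, with $m$ a power of two. Let $\Pi$ project $H^{\ox m}$ onto the basis strings in which at least $3m/8$ registers hold $\ket0$. The next lemma shows that entanglement between the registers gives little advantage. It uses the familiar de Finetti argument of conditioning on a few measured registers; see, for example,~\cite{BH}.

\begin{lemma}\label{lem:average}
Let $T$ be an operator on $H$ with $\|T\|\le2$ and $|\tr\rho T|\le R$ for all anchored $\rho$. Let $T_i$ be $T$ acting on register $i$, and $\overline T=\frac1m\sum_iT_i$. Then $\|\overline T\Pi\|^2\le R^2+132/m$.
\end{lemma}
\begin{proof}
Fix a unit vector $\ket\chi$ in the range of $\Pi$, and let $s$ be the average of $\bra\chi T_i^\dagger T_j\ket\chi$ over $i\ne j$. This is real, and $\|\overline T\ket\chi\|^2\le\max\{s,0\}+4/m$. We may assume $s>0$.

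Write $T=T'+\mathrm{i}T''$ with $T',T''$ Hermitian. Assign the outcomes $\pm4$ and $\pm4\mathrm{i}$ to the effects $\frac14(\one\pm T'/2)$ and $\frac14(\one\pm T''/2)$, respectively. This measurement has mean $\tr\rho T$ in every state $\rho$. Apply it to $m/8$ randomly chosen registers of $\ket\chi$, and let $S$ be the average outcome. Then $\EE|S|^2\le s+128/m$.

Conditional on the choice and the outcomes, let $\rho$ be the state of a random unmeasured register. Counting the unmeasured registers that hold $\ket0$ would give at least $m/4$ with certainty, so $\rho$ is anchored. Since $s=\EE[\bar S\tr\rho T]$, the Cauchy--Schwarz inequality gives $s^2\le R^2(s+128/m)$. Hence $s\le R^2+128/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forget}]
Membership follows by guessing the states. For hardness, define $\cN$ as follows. Measure $\{\Pi,\one-\Pi\}$. On the first outcome, apply $\cK$ to a uniformly random register, and on the second apply $\cK$ to $\ket0$. Only the output of $\cK$ is kept.

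We bound $\eta(\cN)$ and $g(\cN^c)$ together, through
\[
\omega=\max_{\varphi\perp\psi}\|\cN(\ketbra\varphi\psi)\|_1=\max_{\varphi\perp\psi}f(\cN^c(\varphi),\cN^c(\psi)).
\]
Every difference of orthogonal pure states has the form $\ketbra\varphi\psi+\ketbra\psi\varphi$ with $\varphi\perp\psi$. Together with (F5), this gives
\begin{equation}\label{eq:omega}
\eta(\cN)\le\omega,\qquad1-\sqrt{1-\omega^2}\le g(\cN^c)\le\omega .
\end{equation}

Suppose the graph is satisfiable. By Hoeffding's inequality, $\psi_\pm^{\ox m}$ fails the test $\Pi$ with probability at most $e^{-m/32}$. Thus $\cN(\psi_\pm^{\ox m})$ tends to $\cK(\psi_\pm)$ as $m\to\infty$, uniformly in the graph. By Eq.~(\ref{eq:omega}), both $\eta(\cN)$ and $g(\cN^c)$ tend to $1$.

Suppose instead that it is $\gamma$-far. Fix a unitary $X$ on the output, and let $\Lambda$ be the set of values $\tr X\cK(\rho)$ for anchored $\rho$. Put $\tau=\kappa^2/8$. We claim that $\Lambda$ lies in a disc of radius $R=\sqrt{1-\tau/4}$ about some $\zeta$ with $|\zeta|\le1$.

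Take points $\lambda,\lambda'\in\Lambda$ of modulus at least $1-\tau$, with phases $u,u'$, arising from output states $\alpha,\alpha'$. Then $\|(X-u)\sqrt\alpha\|_2^2=2-2|\lambda|\le2\tau$, and likewise $\|\sqrt{\alpha'}(X-u')\|_2^2\le2\tau$. Taking trace norms in
\[
(u-u')\sqrt{\alpha'}\sqrt\alpha=\sqrt{\alpha'}(X-u')\sqrt\alpha-\sqrt{\alpha'}(X-u)\sqrt\alpha
\]
and using Lemma~\ref{lem:anchor} gives $\kappa|u-u'|\le2\sqrt{2\tau}=\kappa$. So $\operatorname{Re}\bar uu'\ge1/2$. If $\Lambda$ has no point of modulus at least $1-\tau$, take $\zeta=0$. Otherwise fix such a point $\lambda$ and take $\zeta=\tau u/2$. Points of modulus less than $1-\tau$ are within $1-\tau/2\le R$ of $\zeta$. The others satisfy
\[
|\lambda'-\zeta|^2\le|\lambda'|^2-\tau|\lambda'|/2+\tau^2/4\le1-\tau/4 .
\]
This proves the claim.

Now let $T=\cK^*(X)-\zeta\one$. Then $\cN^*(X)-\zeta\one=\Pi\overline T\Pi+\bra0T\ket0(\one-\Pi)$. For $\varphi\perp\psi$, Lemma~\ref{lem:average} yields
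\[
|\tr X\cN(\ketbra\varphi\psi)|^2=|\bra\psi(\cN^*(X)-\zeta\one)\ket\varphi|^2\le1-\frac\tau4+\frac{132}m .
\]
As $X$ was arbitrary, $\omega\le1-\tau/16$ for all sufficiently large constants $m$.

To implement $\cN$, embed each copy of $H$ in qubits, and count strings outside $H^{\ox m}$ as failing the test $\Pi$. This leaves the analysis unchanged. The isometry in Lemma~\ref{lem:anchor} uses uniform superpositions and evaluations of $\Rot$. Given $R_e$, the remaining part of $\cK$ has constant size, and can be approximated to any constant accuracy in diamond norm. Such an approximation changes $\eta$ and $\omega$ by at most that accuracy.

Put $c=\tau/64$. For every $\epsilon>0$ we now have a reduction in which $\eta(\cN)$ and $g(\cN^c)$ are either both at least $1-\epsilon$ or both at most $1-2c$. Finally, apply $\cN$ with probability $p$ and a constant channel otherwise, reporting which was used. The complement then applies $\cN^c$ with probability $p$ and the identity otherwise, also with a flag. Both quantities are multiplied by $p$. For small enough $\epsilon$, there is a dyadic $p\le1$ with $p(1-\epsilon)\ge a$ and $p(1-2c)\le(1-c)a$.
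\end{proof}

\section{Quantum identification}\label{sec:id}

Theorem~\ref{thm:forget} concerns the testing of a given encoding. One can also ask whether a channel has any useful encoding. Recall that an $\epsilon$-quantum-ID code for a channel $\cT$~\cite{Winter,HW} consists of an encoding channel $\mathcal E$ on a space $S$, and an effect $D_\varphi$ for each pure state $\varphi$ on $S$, such that
\[
|\tr D_\varphi\cT(\mathcal E(\psi))-\tr\varphi\psi|\le\epsilon\qquad\text{for all pure }\varphi,\psi .
\]
Every exact error-correcting code is such a code with $\epsilon=0$.

\begin{theorem}[Existence of identification codes]\label{thm:id}
Fix an integer $L\ge1$. It is NP-hard for channels given by matrices, and NEXP-hard for circuits, to decide which of the following holds for a single use of the channel: it has an exact quantum error-correcting code of $L$ qubits, or it has no $\frac18$-quantum-ID code of dimension two.
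\end{theorem}
\begin{proof}
Use the construction of Lemma~\ref{lem:main} with $r=0$. Since the input dimension is now immaterial, let $A_1$ contain all addresses, keep $A_0$ as a separate summand, and put $w^*=w$. The same proof shows that $\Delta_1\le6\beta^{1/8}$ when the game has small value.

Measure the outputs of $\cN_0$ and $\cN_1$ as follows. Measure $(w,j)$ in the standard basis, the last field of $O$ in the Hadamard basis with outcome $\alpha$, and the flag in the Hadamard basis with outcome $\mu\in\{0,1\}$. The two resulting measurements differ only by a flip of $\mu$. Define $\cT$ on $A\ox\CC^2$ by performing the first of them on $A$, applying $Z^\mu$ to the qubit, and outputting the qubit together with $(w,j,\alpha)$. The instance is the channel $\cT^{\ox L}$.

Suppose the game has value $1$. For $r=0$, both states $\rho_0,\rho_1$ in the proof of Lemma~\ref{lem:main} are pure. Prepare their equal superposition on $A$. By Eqs.~(\ref{eq:K0}) and~(\ref{eq:K1}), conditional on $(w,j)$ the flag and the last field are in the state $(\ket0\ket o+\ket1\ket0)/\sqrt2$, where $o=(u,a_u,i)$ is determined by $(w,j)$. Hence $\mu=\alpha\cdot o\bmod2$. The receiver can undo $Z^\mu$, so $\cT^{\ox L}$ transmits $L$ qubits exactly.

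Suppose the value is at most $\beta$. Let $\cT'$ be $\cT$ followed by complete dephasing of the qubit. Then $\cT-\cT'$ is half of $(\cN_0-\cN_1)\ox\id_2$ followed by a channel. Replace the $L$ copies of $\cT$ by $\cT'$ one at a time. At each step, conditional on the classical outputs of the other copies, the reference for the current copy of $A$ consists of $L$ qubits. So on every input, the outputs of $\cT^{\ox L}$ and $\cT'^{\ox L}$ are within trace distance
\[
\tfrac12L\Delta_{2^L}\le L2^L\Delta_1\le1/100,
\]
provided the constant $\beta$ is small enough. A $\frac18$-quantum-ID code for $\cT^{\ox L}$ would thus be an $\epsilon$-quantum-ID code for $\cT'^{\ox L}$ with $\epsilon=0.135$.

The outputs of $\cT'^{\ox L}$ are diagonal, so we may take the effects $D_\varphi$ to be diagonal. The tests for $\ket0$ and $\ket+$ can then be performed together. Pulling them back gives a POVM $(G_{ab})_{a,b=\pm1}$ on the code qubit with $\|\sum aG_{ab}-Z\|\le2\epsilon$ and $\|\sum bG_{ab}-X\|\le2\epsilon$, where $X,Z$ are Pauli matrices. Therefore
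\[
2-4\epsilon\le\frac12\sum_{a,b}\tr G_{ab}(aZ+bX)\le\sqrt2 .
\]
This forces $\epsilon>0.146$, a contradiction.
\end{proof}

\section{Conclusion and open questions}

Weak decoupling asks less of a channel than complete decoupling, but it is much harder to test. For a reference that is a fixed dyadic fraction $2^{-j}$ of the input in dimension, the best efficient approximation loses a factor of order $\sqrt{d/k}$, unless $\mathrm P=\mathrm{NP}$, and one partial transpose constraint attains it. For circuits, the NEXP-hard problems above have no polynomial-time classical algorithm and no short classical certificates. This follows from the nondeterministic time hierarchy theorem, without any unproved assumption.

Several questions remain. The constants in Theorems~\ref{thm:sdp} and~\ref{thm:hard} differ, and we have not shown that the square root is optimal when $d/k$ is a power of $d$. We also do not know whether problem~(\ref{eq:easy}) for circuits lies in PSPACE rather than just in EXP.

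The gap in Theorem~\ref{thm:forget} is a small constant. Is it also hard to tell $\eta\ge1-\epsilon$ from $\eta\le\epsilon$? Our method does not show this, because anchoring only limits what an input concentrated on a few vertices can signal, and does not prevent it. A positive answer would rule out efficient tests for forgetfulness even in the coarsest sense.

\appendix

We first prove the inequality used in Theorem~\ref{thm:sdp}. It is the dual form of the iterated noncommutative Khintchine inequality of Haagerup and Pisier~\cite{HaagerupPisier}. The proof, included to make the constant explicit, combines their free group estimate with the truncation argument of Haagerup and Musat~\cite{HM}. For a finite family $x$ of operators, put
\[
\rc(x)=\max\Bigl\{\bigl\|\textstyle\sum x^\dagger x\bigr\|^{1/2},\ \bigl\|\sum xx^\dagger\bigr\|^{1/2}\Bigr\}.
\]

\begin{lemma}\label{lem:khintchine}
Let $z_{\alpha\beta}$ be square matrices such that $\rc(z)$, $\|\sum\ketbra\alpha\beta\ox z_{\alpha\beta}\|$ and $\|\sum\ketbra\beta\alpha\ox z_{\alpha\beta}\|$ are all at most $1$. Let $g_\alpha,g'_\beta$ be independent and uniform in $\{\pm1,\pm\mathrm{i}\}$. Then there is a matrix-valued function $F(g,g')$ with $\|F\|\le4$ everywhere and $\EE\,\bar g_\alpha\bar g'_\beta F=z_{\alpha\beta}$.
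\end{lemma}
\begin{proof}
We begin with one index. Let $x_\alpha$ belong to a unital $C^*$-algebra, with $\rc(x)\le1$. We claim that some $F(g)$ has $\|F\|\le\sqrt2$ and $\EE\bar g_\alpha F=x_\alpha$. For $S=\sum g_\alpha x_\alpha$,
\[
\EE(S^\dagger S)^2=\Bigl(\sum_\alpha x_\alpha^\dagger x_\alpha\Bigr)^2+\sum_{\alpha\ne\alpha'}x_\alpha^\dagger x_{\alpha'}x_{\alpha'}^\dagger x_\alpha\le2,
\]
and likewise $\EE(SS^\dagger)^2\le2$. Let $S'=S\phi(|S|)$ with $\phi(s)=\min\{1,1/(\sqrt2s)\}$, so that $\|S'\|\le1/\sqrt2$. Since $\max\{s-1/\sqrt2,0\}^2\le s^4/8$, the remainder $R=S-S'$ has $\EE R^\dagger R\le1/4$ and $\EE RR^\dagger\le1/4$. By Bessel's inequality, the coefficients $x'_\alpha=\EE\bar g_\alpha R$ satisfy $\rc(x')\le1/2$. Repeat with $x'$ in place of $x$, and sum the resulting geometric series of truncations. This proves the claim.

Now let $u_\beta$ be the generators of a free group in its left regular representation, with canonical trace $\tau$. For any matrices $y_\beta$,
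\begin{equation}\label{eq:free}
\Bigl\|\sum_\beta u_\beta\ox y_\beta\Bigr\|\le2\rc(y).
\end{equation}
Indeed, let $P_\beta$ project onto the reduced words beginning with the generator $\beta$. The operators $P_\beta u_\beta$ have orthogonal ranges, and the operators $(\one-P_\beta)u_\beta$ have orthogonal supports. Each of the two resulting sums has norm at most $\rc(y)$.

Put $x_\alpha=\sum_\beta u_\beta\ox z_{\alpha\beta}$. Applying Eq.~(\ref{eq:free}) to $y_\beta=\sum_\alpha\ket\alpha\ox z_{\alpha\beta}$ and to $y_\beta=\sum_\alpha\bra\alpha\ox z_{\alpha\beta}$, the hypotheses give $\rc(x)\le2$. The claim provides $F_1(g)$ of norm at most $2\sqrt2$ with coefficients $x_\alpha$. Define matrices $y_\beta(g)=(\tau\ox\id)(u_\beta^\dagger F_1(g))$. Then $\EE\bar g_\alpha y_\beta(g)=z_{\alpha\beta}$. Bessel's inequality for the trace $\tau$ gives $\rc(y(g))\le2\sqrt2$ for every $g$. Applying the claim to $y(g)$ in the variables $g'$, separately for each $g$, produces $F$.
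\end{proof}

The classical reductions rest on two published results.

The first is the PCP theorem~\cite{AS,ALMSS}. There are constants $q$ and $\gamma_0>0$ such that, given a system of Boolean constraints of arity at most $q$, it is NP-hard to decide whether it is satisfiable or every assignment violates at least a fraction $\gamma_0$ of it. Jeronimo and Wu~\cite{JW} showed that the same problem is NEXP-hard for systems of exponential size that are \emph{doubly explicit}. This means that in time polylogarithmic in the size, one can evaluate a constraint and list its variables, count the constraints containing a given variable, and convert between such a constraint and its position in the list of them.

The second is parallel repetition for the games of Definition~\ref{def:game}, in the form proved by Rao~\cite{Rao}. If the value is at most $1-\gamma$, then the $N$-fold product game has value at most $2^{-\Omega(\gamma^2N)}$, independently of the sizes of the answer sets.

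\begin{lemma}\label{lem:graphs}
There are $\gamma>0$ and powers of two $D,|\Sigma|$ such that telling satisfiable constraint graphs from $\gamma$-far ones is NP-hard when $\Rot$ and $R_e$ are given by tables, and NEXP-hard when they are given by Boolean circuits.
\end{lemma}
\begin{proof}
This is the expander replacement of Papadimitriou and Yannakakis~\cite{PY}. Take $\Sigma=\{0,1\}^q$. Give each constraint a vertex with a loop, whose relation allows $(a,a')$ if $a$ satisfies the constraint or $a\ne a'$. The second alternative only serves to keep the relation nonempty.

For a variable with $N$ occurrences, create a cloud of $4^b$ vertices, where $N\le4^b<4N$. Connect the cloud by the constant degree expander of Gabber and Galil~\cite{GG}, requiring adjacent labels to agree in their first bit. Join one cloud vertex for each occurrence to the corresponding constraint vertex, requiring agreement on the variable.

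If a labeling violates $M$ edges, edge expansion implies that $O(M)$ cloud vertices disagree with the majority of their cloud. The majority assignment then violates $O(M)$ constraints.

Name the cloud vertex with number $i$ by the occurrence with number $i\bmod N$, together with $\lfloor i/N\rfloor<4$. An occurrence is specified by a constraint and a position in it. All vertex names thus fit in a set $\{0,1\}^\ell$ whose size is a constant times the number of constraints. Add the unused names as vertices, and make the degree $D$ by adding loops with trivial relations. The gap remains constant. In the exponential case, double explicitness provides the circuits for $\Rot$ and $R_e$.
\end{proof}

It remains to construct expanding games. Obtaining expansion by sending several questions at once is related to fortification~\cite{Moshkovitz}, and hiding a question on a random curve follows~\cite{LS,FL}.

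\begin{proof}[Proof of Lemma~\ref{lem:games}]
Start from a constraint graph on $\{0,1\}^\ell$. In each part we construct a $2^{-m}$-expanding game that has value $1$ if the graph is satisfiable, and value at most $1-\gamma/8$ if it is $\gamma$-far. Repeating it $O(m)$ times in parallel then lowers the latter value to $2^{-m}$. Repetition replaces $M$ by a tensor power, which preserves its second singular value and hence the expansion.

To verify expansion, choose $u$ and two indices $i,i'$ independently and uniformly, and let $v,v'$ be the resulting questions. In both games there will be an event of probability at most $4^{-m}$, determined by $i,i'$, outside of which $v,v'$ are independent and uniform. On that event each of them is still uniform. For $y$ of mean zero, $\EE(M^*y)^2=\EE y(v)y(v')\le4^{-m}\EE y^2$, which is the required bound.

Throughout, an answer required to lie in $R_e$ is encoded by an element of $\Sigma^2$, with elements outside $R_e$ read as the first element of $R_e$.

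\emph{First part.} A question $u$ is a list of $4^m$ edges, and its answer gives an element of $R_e$ for each of them. The index $i$ selects a position in the list and one endpoint of that edge. The question $v$ is this endpoint, and $p_{u,i}$ reads off its label. The index $j$ records $i$, the other edges in the list, and which of the $D$ possible edges at $v$ was used. A violated edge loses on at least one endpoint, so the value of a $\gamma$-far instance is at most $1-\gamma/2$. Indices that select different positions give independent uniform questions. For fixed $m$ the length is $O(\ell)$.

\emph{Second part.} Let $\FF\supseteq\Sigma$ be a field of characteristic two and size $2^{O(m)}$. Let $T\subset\FF\setminus\{0\}$ have size a power of two, at least $\max\{4^m,4\ell\}$. A question $u$ is a triple $(e,a,b)$ with $e\in E$ and $a,b\in\FF^\ell$. Its answer is a pair of univariate polynomials $P_1,P_2$ of degree at most $2\ell$ with $(P_1(0),P_2(0))\in R_e$. For an index $i=(\iota,t)\in\{1,2\}\times T$, put
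\[
v=e_\iota+ta+t^2b\in\FF^\ell,\qquad j=(e,b,\iota,t),\qquad p_{u,i}(P_1,P_2)=P_\iota(t).
\]
The map $(u,i)\mapsto(v,j)$ is a bijection because $t\ne0$. Distinct values of $t$ give independent uniform questions $v$. If the graph is satisfiable, the multilinear extension of a satisfying labeling, together with its restrictions to these curves, wins with certainty.

Conversely, let the graph be $\gamma$-far, let $B:\FF^\ell\to\FF$ be the answers on $V$, and fix $a,b$. For each vertex $y$, at most one polynomial of degree at most $2\ell$ agrees with $t\mapsto B(y+ta+t^2b)$ on more than three quarters of $T$. Label $y$ by its constant term if it exists and that term is in $\Sigma$, and arbitrarily otherwise. At least a fraction $\gamma$ of the edges are violated. For each of these, one of $P_1,P_2$ must disagree with $B$ on at least a quarter of $T$. The value is therefore at most $1-\gamma/8$.

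The length is $O(\ell m)$ before repetition and $O(\ell m^2)$ after it, and all the maps have circuits of polynomial size.
\end{proof}

\end{document}
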